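\documentclass{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\tO}{\widetilde O}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\red}{\mathrm{red}}
\newcommand{\di}{\mathrm{diag}}
\newcommand{\rnd}[1]{\lfloor #1\rceil}
\newcommand{\eps}{\varepsilon}
\spnewtheorem*{defi}{Definition}{\bfseries}{\rmfamily}

\begin{document}

\title{A Compact Form of the Integer Adjoint Matrix\\ in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $A$ be an integer matrix of order $n$, let $\ell$ be about $\log(n\|A\|)$, and let $\beta>2$ be an exponent of matrix multiplication. The adjoint of $A$ may occupy $n^3\ell$ bits. We compute a compact form of it deterministically in $\tO(n^\beta\ell)$ bit operations. From this form any entry of the adjoint is obtained exactly in $\tO(n\ell)$ bit operations. Nothing is assumed about the rank, the corner minors or the condition number. For nonsingular $A$ the same form gives any minor of order $n-k$ in $\tO(k^{\beta-1}n\ell)$ bit operations. If the corner minors are nonzero, all of them are found in $\tO(n^\beta\ell)$ bit operations.
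\end{abstract}

\section{Introduction}

Let $A\in\Z^{n\times n}$, let $A^*$ be its adjoint (adjugate), and let $\|A\|$ be the largest absolute value of an entry. We say that $A$ has {\em length} $\ell$ if $\ell$ is an integer with $2^\ell\ge16n\max(1,\|A\|)$.

Algorithms are measured in bit operations on a random access machine, and $\tO$ hides a power of $\log(n\ell)$. Integer multiplication, division, extended gcd and continued fraction reconstruction take softly linear time \cite{GG}. All algorithms of this paper are deterministic. We consider the following problems.

\smallskip
(1). {\bfseries Matrix multiplication.} We fix $\beta$, $2<\beta\le3$, such that integer matrices of order $n$ with $d$-bit entries can be multiplied in $\tO(n^\beta d)$ bit operations. For instance $\beta=3$, or $\beta=\log_27$ \cite{Str}. Hidden constants and powers of the logarithm may depend on $\beta$.

\smallskip
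(2). {\bfseries The adjoint in ring operations.} Malaschonok \cite{Mal} factorized the adjoint and so computed it in $O(n^\beta)$ operations in a commutative domain with exact division, provided that the corner minors used as divisors are nonzero. Villard \cite{Vil} has obtained $O(n^\beta)$ over every commutative ring, without divisions. Over $\Z$ the operands have up to $n\ell$ bits, and these counts translate into $\tO(n^{\beta+1}\ell)$ bit operations. This is $n$ times the cost of a matrix product.

\smallskip
(3). {\bfseries The adjoint in bit operations.} Storjohann \cite{Sto15} gave a Las Vegas algorithm that computes $A^{-1}$ in $(n^3(\log\|A\|+\log\kappa))^{1+o(1)}$ bit operations, where $\kappa$ is the condition number. Here $\log\kappa$ may be of order $n\ell$. His {\em outer product adjoint formula} represents $A^{-1}$ modulo integer matrices. Birmpilis, Labahn and Storjohann \cite{BLS23} compute this formula by a Las Vegas algorithm in $\tO(n^\beta\ell)$ bit operations, and theirs is the closest earlier work. For well-conditioned $A$, their formula and a low-precision inverse already give fast access to the entries. In general the integer part is missing, and for a unimodular matrix this is the whole inverse. The usual way to obtain, say, the diagonal of $A^*$ is then to solve $n$ systems, in $\tO(n^{\beta+1}\ell)$ bit operations.

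Our main result, Theorem 1, is that any $k$ entries of the adjoint of any integer matrix can be computed in
$$
\tO\big((n^\beta+kn)\,\ell\big)
$$
bit operations. The first term pays for a compact form that does not depend on the entries requested. The second is their worst-case size. So the diagonal, or any $n^{\beta-1}$ entries, cost no more than one matrix product, up to logarithms. In this sense the bound of \cite{Mal} holds for bit operations too. The result concerns the domain $\Z$; we claim nothing new for abstract domains.

\smallskip
(4). {\bfseries Minors.} Fraction-free block elimination, as in \cite{Mal}, produces the corner minors $\delta_1,\dots,\delta_n$ in $\tO(n^{\beta+1}\ell)$ bit operations when they are nonzero. In Section 3 we lower this to $\tO(n^\beta\ell)$ under the same hypothesis. For nonsingular $A$ we also read any minor of order $n-k$ from the compact form in $\tO(k^{\beta-1}n\ell)$ bit operations.

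\smallskip
(5). {\bfseries Linear systems.} One nonsingular system with an $\ell$-bit right-hand side can be solved in $\tO(n^\beta\ell)$ bit operations \cite{Sto05,BLS19}. With the compact form every further such right-hand side costs $\tO(n^2\ell)$, which is the worst-case size of the solution (Section 4).

\medskip
{\bfseries Sources of the method.} Exchanging dimension for precision is the principle behind the inversion of polynomial matrices in \cite{JV,ZLS}. Lemma 2 is a real-number version of high-order lifting \cite{Sto05,PS}, in the spirit of \cite{Wan}. Lemma 3 is essentially known \cite{DDH}. Improving the condition of a matrix by a term of low rank is additive preconditioning \cite{Pan}, and the rule in Lemma 4 is a threshold version of sampling by online leverage scores \cite{CMP}. Lemma 6 removes invariant factors in groups of doubling size, as in \cite{BLS20}, and Lemma 7 is a form of partial linearization \cite{BLS23}. To these we add a layered approximation of $A^{-1}$, which carries the integer part, and a bordering recursion, which replaces the random projections of \cite{BLS20}.

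\section{Adjoint Matrix Computation}

\subsection{Introduction}

For a matrix of order $n$ and length $\ell$ put
$$
X=2^\ell,\qquad H=n\ell,\qquad T=n^\beta\ell .
$$
All its minors are at most $2^H$ in absolute value. We write $\rnd{Z}$ for the nearest integer matrix, $\{Z\}$ for the entrywise fractional part, and $Z\equiv Z'$ if $Z-Z'$ is integral. Approximations are binary fixed-point matrices. An approximation {\em modulo} 1 of $Z$ is an approximation of some $Z'\equiv Z$. For symmetric matrices, $Z\preceq Z'$ means that $Z'-Z$ is positive semidefinite. For an index set $\cI$, the matrix $E_\cI$ has the unit columns $e_i$, $i\in\cI$, and $D_\cI=E_\cI E_\cI^T$.

\begin{defi}
Let $1\le r\le2n$. An {\em $r$-block} is an integer matrix with $n$ rows, $O(r)$ columns and entries of $O(H/r)$ bits. A {\em layer of width $r$} is a matrix $UV^T/q$, where $U,V$ are $r$-blocks and $q$ is a positive integer of $O(H/r)$ bits. It is stored as the triple $U,V,q$. A {\em layered matrix} is an unevaluated sum of $O(\log2n)$ layers.
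\end{defi}

A layer occupies $O(nH)$ bits. One of its entries is evaluated in $\tO(H)$ operations, and its product with a vector of $O(\ell)$-bit integers in $\tO(nH)$ operations.

Two kinds of products cost $\tO(T)$ and will be used without comment. The first has dimensions $O(n),O(r),O(r)$, in any order, and $O(H/r)$-bit entries; its cost is $\tO(nr^{\beta-1}H/r)$. The second is the product of an $n\times n$ matrix with $O(\ell)$-bit entries and an $r$-block; writing the block in base $X$ turns it into $O(n)$ columns of digits. The digits of a negative number carry its sign.

\subsection{The Theorems of Adjoint Matrix Decomposition}

\begin{theorem}
Let $A\in\Z^{n\times n}$ have length $\ell$. In $\tO(n^\beta\ell)$ bit operations one can compute $\det A$ and the following compact form of $A^*$, of size $O(n^2\ell\log2n)$.

If $\det A\ne0$, the form is a pair of layered matrices $F,C$ with
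\begin{equation}\label{main}
A^*=\det A\cdot\big(F+\rnd{C-F}\big).
\end{equation}
If $\det A=0$, it is one layer equal to $A^*$.

Given this form, any entry of $A^*$ is computed in $\tO(n\ell)$ bit operations. For $y\in\Z^n$ with $\|y\|\le2^\ell$, the vector $A^*y$ is computed in $\tO(n^2\ell)$ bit operations.
\end{theorem}

The last two bounds are optimal in the worst case, up to logarithms. Indeed, let $J$ be the matrix of ones and $t\ge n\ge3$. Then the entries of $(tI+J)^*=t^{n-2}((t+n)I-J)$ have $\Theta(n\log t)$ bits.

The matrices $C$ and $F$ come from the next two theorems.

\begin{theorem}
In $\tO(T)$ operations one can decide whether $A$ is singular, and compute the following.
\begin{enumerate}
\item[(a)] For nonsingular $A$, a layered matrix $C$ with $\|C-A^{-1}\|\le X^{-12}$, whose denominators $q$ are powers of two.
\item[(b)] For singular $A$, an index $i$ such that, if $A$ has rank $n-1$, the nonzero vectors $x$ of its kernel have $x_i\ne0$.
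\end{enumerate}
\end{theorem}

For a rational matrix $M$ with $n$ rows, let $\Gamma(M)$ be the subgroup of $(\Q/\Z)^n$ generated by its columns. The group $\Gamma(A^{-1})\cong\Z^n/A\Z^n$ has order $|\det A|$. Let $\bar n$ be the least power of two that is at least $n$.

\begin{defi}
A {\em splitting} of a nonsingular $A$ is an expansion
$$
A^{-1}\equiv\sum_k\frac{x_ky_k^T}{\theta_k},\qquad x_k,y_k\in\{0,\dots,\theta_k-1\}^n,
$$
with the following properties. The element $x_k/\theta_k$ has order $\theta_k$, and $\Gamma(A^{-1})$ is the direct sum of the cyclic groups generated by these elements. The terms are arranged in batches numbered $r=1,2,4,\dots,\bar n$, and batch $r$ has at most $r$ terms. For each $r$ a positive integer $s_r\le2^{4H/r}$ is given, which is divisible by every $\theta_k$ of batch $r$ and of the later batches.
\end{defi}

Batch $r$ is a layer of width $r$ with $q=s_r$, so the sum is a layered matrix.

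\begin{theorem}
A splitting of a nonsingular $A$ can be computed in $\tO(T)$ operations.
\end{theorem}

\begin{proof}[of Theorem 1]
Let $A$ be nonsingular. Take $C$ from Theorem 2 and let $F$ be the sum in a splitting. For integral $y$ with $\|y\|\le X$, the vector $(A^{-1}-F)y$ is integral and lies within $1/4$ of $(C-F)y$. Therefore
$$
A^{-1}y=Fy+\rnd{Cy-Fy}.
$$
This gives \eqref{main}, and evaluating the layers one by one gives the two access times.

We have $|\det A|=\prod\theta_k$. By Chebyshev's estimate some odd prime $p=O(H)$ does not divide this number. A sieve and a remainder tree find such a prime in $\tO(H)$ operations. The determinant modulo $p$ costs $\tO(n^\beta)$ operations \cite{BH} and determines the sign.

Let $A$ be singular. Theorem 2, applied to $A$ and $A^T$, gives indices $i$ and $j$. Put $A'=A+e_je_i^T$, so that $\det A'=(A^*)_{ij}$. If $A$ has rank $n-1$, then $A^*=xz^T$ with nonzero vectors $x\in\ker A$ and $z\in\ker A^T$, and hence $\det A'\ne0$. So $\det A'=0$ implies $A^*=0$. Otherwise $A^*$ has rank one, and it shares its column $j$ and its row $i$ with $A'^*$. Thus
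$$
A^*=(A'^*e_j)(e_i^TA'^*)/\det A' .
$$
This is a layer of width 1, and the nonsingular case computes it.
\qed\end{proof}

\subsection{Computing Modulo One}

\begin{lemma}
Let $Y$ be an $r$-block, $L$ a layer of width $\rho\le r$, and $d=O(H/r)$. Then $LY$ can be approximated modulo $1$ within $2^{-d}$ in $\tO(T)$ operations.
\end{lemma}

\begin{proof}
Let $L=UV^T/q$ and $D=2^{\lceil H/r\rceil}$. The entries of $U$ and $V$ have $O(r/\rho)$ digits in base $D$, so the digits of either matrix form an $r$-block. Hence we can compute $Z=V^TY$. If $U=\sum_aU_aD^a$, then
\begin{equation}\label{window}
UZ/q\equiv\sum_aU_a\,\{D^aZ/q\}.
\end{equation}
Each matrix $\{D^aZ/q\}$ is needed to $O(H/r)$ bits. All of them are read from one expansion of $Z/q$ to $O(H/\rho)$ bits. The right side of \eqref{window} is then a single product with dimensions $n,O(r),O(r)$ and $O(H/r)$-bit entries.
\qed\end{proof}

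A {\em guide} of a nonsingular $A$ is a matrix $\Phi$ with $O(\ell)$-bit entries that approximates $A^{-1}$ modulo 1 within $X^{-6}$. Then $\Phi^T$ is a guide of $A^T$. By Lemma 1 with $Y=I$, a layered matrix within $X^{-6}/2$ of $A^{-1}$ yields a guide.

Write $Z\sim Z'$ if $A^{-1}(Z-Z')$ is integral. For an integer matrix $Z$ with $\|Z\|\le X^3$ put
$$
\red(Z)=\rnd{A\{\Phi Z\}}.
$$
The matrix $\{\Phi Z\}$ is within $X^{-2}$ of $A^{-1}Z-N$ for some integral $N$. So $\red(Z)=Z-AN$, and
\begin{equation}\label{red}
\red(Z)\sim Z,\qquad\|\red(Z)\|\le n\|A\|\le X/16 .
\end{equation}

\begin{lemma}
Let a guide of $A$ be given, let $Y$ be an $r$-block, and let $d=O(H/r)$. Then $A^{-1}Y$ can be approximated modulo $1$ within $2^{-d}$ in $\tO(T)$ operations.
\end{lemma}

\begin{proof}
Put $R_0=\red(XI)$ and $R_{k+1}=\red(R_k^2)$. By induction, $R_kZ\sim X^{2^k}Z$ for every integral $Z$.

Write $Y=\sum_aY_aX^a$. In round $k=0,1,\dots$ replace each pair $Y_{2a},Y_{2a+1}$ by $\red(Y_{2a}+R_kY_{2a+1})$. This ends with one matrix $Z_0\sim Y$, where $\|Z_0\|\le X$. Next put $Z_{a+2^k}=\red(R_kZ_a)$ for $0\le a<2^k$ and $k=0,1,\dots$. This gives $Z_a\sim X^aY$ for all $a\le t=\lceil d/\ell\rceil+1$. There are $O(\log2n)$ rounds in all, and each treats $O(n)$ columns with $O(\ell)$-bit entries.

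Let $\xi$ be an entry of $A^{-1}Y$ and $z_a$ the corresponding entry of $\{\Phi Z_a\}$. There is a number $\xi_a\equiv X^a\xi$ with $|\xi_a-z_a|\le X^{-2}$. The integer $w_a=X\xi_a-\xi_{a+1}$ equals $\rnd{Xz_a-z_{a+1}}$, and
$$
\xi\equiv\xi_0=\sum_{a<t}w_aX^{-a-1}+\xi_tX^{-t},\qquad|\xi_t|\le2 .
$$
The sum is the required approximation.
\qed\end{proof}

\subsection{The Approximate Inverse}

In the next two lemmas $m\le n$ and $d\ge\ell$, and the input matrix is given to a sufficiently large constant multiple of $d$ bits.

\begin{lemma}
Let $P$ be symmetric of order $m$ with spectrum in $[2^{-d},2^d]$. For any constant $c$, the inverse $P^{-1}$ can be approximated within $2^{-cd}$ in $\tO(m^\beta d)$ operations.
\end{lemma}

\begin{proof}
We may take $c$ large. Put $\eta=2^{-cd}$, measure errors in the spectral norm, and keep all approximations of symmetric matrices symmetric. Invert the leading half of $P$ recursively within $\eta$. Form the Schur complement, invert it recursively within $\eta$, and assemble the block inverse $Z$. Its error is at most $2^{c_0d}\eta$, with an absolute constant $c_0$. One Newton step $Z\mapsto2Z-ZPZ$ leaves an error at most $2^{d+1}(2^{c_0d}\eta)^2\le\eta/2$. Then round to $O(d)$ bits.

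Principal blocks and exact Schur complements stay in the spectral interval of their parent. Each of the $O(\log2m)$ levels widens this interval by at most $2^{c_0d}\eta$. Hence all spectra lie in $[2^{-d-1},2^{d+1}]$, and the estimates hold at every level. Each call makes two calls of half the order and $O(1)$ products.
\qed\end{proof}

\begin{lemma}
Let $W$ be symmetric of order $m$, $0\preceq W\preceq I$, and let $\eps=2^{-d-\ell}$. In $\tO(m^\beta d)$ operations one can partition the indices into sets $\cP,\cJ$ such that
$$
W_{\cJ\cJ}\succeq\eps I,\qquad2^{d|\cP|}\det(W+\eps I)\le3^m .
$$
\end{lemma}

\begin{proof}
Start with $\cP=\emptyset$. For $i=1,\dots,m$ estimate, within a factor 2, the $i$-th diagonal entry $z_i$ of the current matrix $(W+\eps I+D_\cP)^{-1}$. Add $i$ to $\cP$ if the estimate exceeds $2^{d+1}$.

Each addition multiplies $\det(W+\eps I+D_\cP)$ by $1+z_i>2^d$, and this determinant is at most $3^m$. This proves the second inequality. The inverse only decreases during the process, so at the end all its diagonal entries are at most $2^{d+2}$; those indexed by $\cP$ are at most 1. Its trace is therefore at most $1/(4\eps)$. Hence $W+\eps I+D_\cP\succeq4\eps I$, and restriction to $\cJ$ proves the first inequality.

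The estimates are computed by recursion on intervals of indices. A call receives an approximation of the block $Z$ of the current inverse that belongs to its interval. It passes $Z_{11}$ to the first half, where a set $\cP_1$ is selected. To the second half it passes
$$
f(Z)=\big((Z^{-1}+D_{\cP_1})^{-1}\big)_{22}
=Z_{22}-Z_{2\cP_1}(I+Z_{\cP_1\cP_1})^{-1}Z_{\cP_12}.
$$
For exact $Z$ this is the correct block, by Woodbury's identity.

If $0\prec Z\preceq\lambda Z'$ with $\lambda\ge1$, then $f(Z)\preceq\lambda f(Z')$. So $f$ does not enlarge a relative error in the order $\preceq$, and neither does passing to $Z_{11}$. All exact blocks have spectrum in $[1/3,1/\eps]$. By Lemma 3 we evaluate the initial inverse and each value of $f$ with spectral error $\eta=2^{-cd}$, which contributes a factor $1+O(\eta)$. The depth is $O(\log2m)$, so for large $c$ the factor at every leaf is at most 2. The cost satisfies the same recurrence as in Lemma 3.
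\qed\end{proof}

\begin{proof}[of Theorem 2]
For $\cI\subset\{1,\dots,n\}$ put $S_\cI=A^TA+D_\cI$. This matrix has length $2\ell$, and $\det S_\cI\le2^{2H}$. We start from the full index set and shrink it.

Suppose that $S_\cI$ is nonsingular. Put $G=S_\cI^{-1}$ and $W=I-G_{\cI\cI}$. Since $D_\cI\preceq S_\cI$, we have $0\preceq W\preceq I$. For $\cJ\subset\cI$,
\begin{equation}\label{ratio}
\det W_{\cJ\cJ}=\det S_{\cI\setminus\cJ}/\det S_\cI .
\end{equation}
If $W_{\cJ\cJ}\succeq\eps I$, then $D_\cJ\preceq(1-\eps)S_\cI$. In that case
\begin{equation}\label{wood}
S_{\cI\setminus\cJ}\succeq\eps S_\cI,\qquad
S_{\cI\setminus\cJ}^{-1}=G+(GE_\cJ)\,W_{\cJ\cJ}^{-1}\,(GE_\cJ)^T .
\end{equation}

Let $\cI_0=\{1,\dots,n\}$ and $d_j=2^j\ell$. Stage $j$ applies Lemma 4, with $d=d_j$, to the matrix $W$ of $\cI_j$, and sets $\cI_{j+1}=\cP$. By \eqref{wood} every $S_{\cI_j}$ is nonsingular. Since $S_{\cI_0}\succeq I$ and $\eps\ge2^{-2d_j}$ at stage $j$, the inverse $G_j=S_{\cI_j}^{-1}$ has spectral norm at most $2^{2d_j}$.

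{\em The size of the sets.} If $A$ is nonsingular, then $\det W\ge2^{-2H}$ by \eqref{ratio}. Lemma 4 gives $d_j|\cI_{j+1}|\le2H+2n\le3H$.

Let $A$ have rank $n-1$ and kernel vector $x\ne0$. Then $S_\cI$ is nonsingular exactly when $x_i\ne0$ for some $i\in\cI$. Choose such an $i$ in $\cI_j$. By \eqref{ratio}, the principal minor of $W$ that omits $i$ is at least $2^{-2H}$. Hence $\det(W+\eps I)\ge\eps2^{-2H}$. So in both cases
\begin{equation}\label{count}
|\cI_{j+1}|\le1+4H/d_j .
\end{equation}

If \eqref{count} ever fails, the rank is at most $n-2$; we report singularity and return any index. Otherwise we stop when the set is empty, or after the first stage with $d_j>4H$. The last set has at most one element, and it is empty exactly when $A$ is nonsingular. If it is $\{i\}$, then $i$ satisfies (b).

{\em The computation.} We keep a layered matrix within $(j+1)X^{-14}\le X^{-13}$ of $G_j$. For $j=0$, Lemma 3 gives one layer of width $n$. At stage $j$ put $r=\lceil H/d_j\rceil$, so that $|\cI_j|=O(r)$ and $d_j=O(H/r)$.

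Lemma 1 gives a guide of $S_{\cI_j}$. Lemma 2 then gives $G_jE_{\cI_j}$ modulo 1 within $2^{-cd_j}$, for any chosen constant $c$. The missing integer parts are found by evaluating the columns $\cI_j$ of the layers already stored. These layers have widths at least $r$, so each costs $\tO(T)$. We now know $G_jE_{\cI_j}$, and hence $W$, to the precision required in Lemmas 3 and 4.

The factors $G_jE_\cJ$ and $G_jE_\cJ W_{\cJ\cJ}^{-1}$ of the correction in \eqref{wood} have norm $2^{O(d_j)}$. Their approximations to $O(d_j)$ bits form a layer of width $r$ that is within $X^{-14}$ of the correction. Thus each of the $O(\log2n)$ stages costs $\tO(T)$.

Finally $A^{-1}=S_\emptyset^{-1}A^T$. Replacing $V$ by $AV$ in each layer gives $C$.
\qed\end{proof}

From now on a guide of any nonsingular matrix is available at the cost $\tO(T)$.

\subsection{The Fractional Part}

We use the following result of Storjohann \cite[Chapter 7]{Sto00}. The Smith form of a matrix of order $\rho$ over $\Z/(s)$, together with invertible left and right transformations, can be computed deterministically in $\tO(\rho^\beta\log2s)$ bit operations.

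\begin{lemma}
Let $s$ be a positive integer of $O(H/r)$ bits, and let $sW$ be an $r$-block with $\rho$ columns. In $\tO(T)$ operations one can find positive integers $\sigma_\rho\mid\dots\mid\sigma_1\mid s$ and matrices $P\in\Z^{n\times\rho}$, $P'\in\Z^{\rho\times\rho}$, reduced modulo $s$, such that
$$
P^TWP'\equiv\di(1/\sigma_1,\dots,1/\sigma_\rho),\qquad
\Gamma(W^T)\cong\bigoplus_k\Z/(\sigma_k).
$$
Moreover $P^T$ is injective on $\Gamma(W)$, and $\sigma_k$ is a common denominator of row $k$ of $P^TW$ and of column $k$ of $WP'$.
\end{lemma}

\begin{proof}
For square $W$ this is the Smith form of $sW$ modulo $s$. In general, cut $W$ into blocks of $\rho$ rows, padding with zeros. Stack two blocks and complete them by zero columns to a square matrix. Its Smith form has at most $\rho$ nonzero entries. So the left transformation replaces the $2\rho$ rows by $\rho$ rows that generate the same group modulo 1.

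After $O(1+n/\rho)$ such steps we have a square matrix $W_0\equiv P_0^TW$ with the same row group as $W$. The matrix $P_0$ is obtained by multiplying the transformations in reverse order. Every row of $W$ is congruent to an integer combination of the rows of $W_0$, so $P_0^T$ is injective on $\Gamma(W)$. Now apply the square case to $W_0$.
\qed\end{proof}

Let $\langle Y\rangle$ denote the lattice generated by the columns of an integer matrix $Y$.

\begin{defi}
A {\em cover} of $A$ is a family of pairs $(Y_r,Q_r)$, $r=1,2,4,\dots,\bar n$, such that
$$
Q_r\Z^n\subset\langle Y_r\rangle+\langle A\rangle .
$$
Here $Q_r\le2^{H/r}$ is a positive integer, and $Y_r$ has $O(r)$ columns with integer entries of $O(\ell)$ bits. We always take $Y_{\bar n}=I$ and $Q_{\bar n}=1$.
\end{defi}

Given a splitting, let $Z_r$ consist of the columns $Ax_k/\theta_k$ from the batches before $r$. There are fewer than $r$ of them, and their entries are integers bounded by $X$. Put $s_r=1$ for $r>\bar n$. Multiplying the expansion of $A^{-1}$ by $s_rA$, we get, for every power of two $r$,
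\begin{equation}\label{cover}
s_r\Z^n\subset\langle Z_r\rangle+\langle A\rangle,\qquad s_r\le2^{4H/r}.
\end{equation}
So a splitting gives a cover. The converse also holds.

\begin{lemma}
From a cover of a nonsingular $A$ one can compute a splitting in $\tO(T)$ operations.
\end{lemma}

\begin{proof}
Approximate $A^{-1}Y_1$ modulo 1 within $2^{-2H-2}$ by Lemma 2. Continued fractions give its least common denominator, which divides $\det A$. Let $s_1$ be the product of this denominator and $Q_1$. Then $s_1\le2^{2H}$ and $s_1A^{-1}$ is integral.

Let $M$ be $A^{-1}$ minus the batches before $r$, and let $\Gamma=\Gamma(M)$. We maintain three properties:
\begin{itemize}
\item $\Gamma(A^{-1})$ is the direct sum of $\Gamma$ and the cyclic groups already found;
\item the columns of $M$ are the projections to $\Gamma$ of the columns of $A^{-1}$;
\item $s_r\Gamma=0$ and $s_r\le2^{4H/r}$.
\end{itemize}
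Write $s=s_r$ and $Q=Q_r$. By the second property, $Q\Gamma\subset\Gamma(MY_r)$. The product of $M$ or $M^T$ with an $r$-block can be computed exactly modulo 1 in $\tO(T)$ operations: approximate it by Lemmas 1 and 2, and round to multiples of $1/s$.

Lemma 5, applied to $\{MY_r\}$, gives a matrix $P$ such that $P^T$ is injective on $Q\Gamma$. Apply Lemma 5 again, to $\{M^TP\}$. Let $v_k$ be the columns of its first output matrix, and let $u_k$ be the columns of $P$ times its second output matrix. Then
$$
P^T\Gamma\cong\bigoplus_k\Z/(\sigma_k),\qquad
\sigma_ku_k^TM\equiv0,\qquad\sigma_kP^TMv_k\equiv0,
$$
and $u_k^TMv_l$ is congruent to $1/\sigma_k$ for $k=l$ and to $0$ otherwise. Beyond the end of the list put $\sigma_k=1$ and $u_k=v_k=0$.

Let $\theta_k$ be the product of those prime powers that divide $\sigma_k$ exactly and do not divide $Q$. Write $s=s's''$, where $s'$ is the largest divisor of $s$ composed of primes dividing $\theta_k$. Choose an integer $\pi_k$ that is $1$ modulo $s'$ and $0$ modulo $s''$. The primes concerned are those of $\sigma_k/\gcd(\sigma_k,Q)$, so these numbers are found by repeated squaring and gcds, without factoring.

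Replace $u_k$ by $(\sigma_k/\theta_k)u_k$ and $v_k$ by $\pi_kv_k$, reducing modulo $s$. Put $g_k=Mv_k\in\Gamma$. Now
$$
\theta_ku_k^TM\equiv0,\qquad u_k^Tg_k\equiv1/\theta_k,\qquad u_k^Tg_l\equiv0\quad(k\ne l).
$$
The order of $g_k$ divides $s'$, and each prime of $s'$ has a larger exponent in $\theta_k$ than in $Q$. Hence $\theta_kg_k\in Q\Gamma$. Also $P^T(\theta_kg_k)=0$, because $\sigma_k$ divides $\theta_k\pi_k$. By injectivity $\theta_kg_k=0$. So $g_k$ has order $\theta_k$, and
$$
\Gamma=\Z g_1\oplus\dots\oplus\Z g_r\oplus\Gamma',\qquad
\Gamma'=\{g\in\Gamma: u_k^Tg\equiv0\mbox{ for }k\le r\}.
$$
The projection to $\Gamma'$ is $g\mapsto g-\sum_{k\le r}(\theta_ku_k^Tg)g_k$. We therefore take $x_k=\theta_k\{Mv_k\}$ and $y_k=\theta_k\{M^Tu_k\}$, $k\le r$, as batch $r$. This preserves the first two properties.

For the third, note that $Q\Gamma\cong QP^T\Gamma\cong\bigoplus_kQ\cdot\Z/(\sigma_k)$, and that $Q\cdot\Z/(\sigma_k)\cong Q\cdot\Z/(\theta_k)$. Cancellation of finite abelian groups gives $Q\Gamma'\cong\bigoplus_{k>r}Q\cdot\Z/(\sigma_k)$. Thus $s_{2r}=Q\sigma_{r+1}$ annihilates $\Gamma'$. Since $\sigma_{r+1}^r\le|\Gamma|\le2^H$, we have $s_{2r}\le2^{2H/r}$, as required. For $r=\bar n$ we get $s_{2r}=1$, so nothing remains. There are $O(\log2n)$ batches, and each costs $\tO(T)$.
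\qed\end{proof}

The constants in the definition of a splitting are absolute, whatever the constants of the cover. This allows Lemma 6 to be used in a recursion. To build covers, we replace long integers by small matrices of digits.

\begin{lemma}
Let $D\ge2$ be an integer. For $k=1,\dots,t$ let $q_k$ be a positive integer, $g_k$ a rational column with $q_kg_k\equiv0$, and $w_k$ an integer column with entries in $[0,q_k)$. Put $t_k=1+\lfloor\log_Dq_k\rfloor$, and let $\Omega$ have the columns $\{D^ag_k\}$, $0\le a<t_k$. The digits of the $q_k$ and $w_k$ in base $D$ define integer matrices $K_{11},K_{12}$, with entries bounded by $D$, such that $K_{11}$ is nonsingular of order $\sum t_k$ and
$$
\Omega K_{11}\equiv0,\qquad\Omega K_{12}\equiv\sum_kg_kw_k^T .
$$
\end{lemma}

\begin{proof}
Let $K_{11}$ be block diagonal. Its block $k$ has the columns $De_a-e_{a+1}$, $0\le a<t_k-1$, and the column of digits of $q_k$. The determinant of this block is $\pm q_k$. Row $(k,a)$ of $K_{12}$ is the $a$-th digit of $w_k^T$. Both congruences follow from $\{D^ag_k\}\equiv D^ag_k$.
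\qed\end{proof}

When $D$ is a power of two, approximations of all columns of $\Omega$ are read from one binary expansion of each $g_k$.

\medskip
{\bfseries The algorithm for Theorem 3.} Fix an integer $c$ with $c^{\beta-2}\ge54\cdot10^\beta$. If $n\le c$, apply Lemma 6 to the cover $Y_r=I$, $Q_r=1$. Otherwise put $m=\lceil n/c\rceil$ and
$$
\hat B=X^2I-\red(X^2I).
$$
By \eqref{red}, $\langle\hat B\rangle\subset\langle A\rangle$. The matrix $\hat B$ has length $4\ell$ and is strictly diagonally dominant, so its leading blocks are nonsingular.

We compute splittings of the leading blocks of orders $m,2m,\dots$, ending with $\hat B$ itself. The inclusions \eqref{cover} for $\hat B$, taken at the indices $16r$, then form a cover of $A$, and Lemma 6 finishes the computation.

The first block is treated by a recursive call. For a later block write
$$
B=\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix},
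$$
where $B_{22}$ has order at most $m$ and a splitting of $B_{11}$ is known. We proceed in three steps.

\smallskip
{\em Step 1.} Let $r$ be the power of two with $m\le r<2m$. Multiply the splitting of $B_{11}$ by $B_{12}$ on the right. The batches before $r$ give fewer than $2m$ terms, and the product of their denominators is at most $2^{4H}$. The remaining batches have the common denominator $s_r\le2^{16H/m}$. We sum their contributions and regard each of the at most $m$ columns as one term. Thus
$$
B_{11}^{-1}B_{12}\equiv\sum_{k=1}^tg_kw_k^T,\qquad t\le3m,\qquad\sum_k\log_2q_k\le20H,
$$
where $g_k\in\Gamma(B_{11}^{-1})$, $q_kg_k\equiv0$, and $w_k$ is reduced modulo $q_k$.

\smallskip
{\em Step 2.} Apply Lemma 7 with $D=2^{\lceil20H/m\rceil}$. Then $K_{11}$ has order at most $4m$, and the matrices
$$
\Pi=\begin{pmatrix}B_{11}\Omega&0\\0&I\end{pmatrix},\qquad
\Psi=\begin{pmatrix}\Omega K_{11}&\ \Omega K_{12}-B_{11}^{-1}B_{12}\\0&I\end{pmatrix}
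$$
are integral. The absolute row sums of $B_{11}^{-1}$ are at most $2X^{-2}$, and $\|B_{12}\|\le X/16$. So $\|B_{11}^{-1}B_{12}\|<1/4$, and both matrices are obtained by rounding from an approximation of $\Omega$ to $O(H/m)$ bits.

Let $K$ be the square matrix with upper block row $(K_{11}\ K_{12})$ and with the lower block row of $B\Psi$. Multiplying out, we find
\begin{equation}\label{inter}
\Pi K=B\Psi .
\end{equation}
The Schur complement of $K_{11}$ in $K$ is $B_{22}-B_{21}B_{11}^{-1}B_{12}$, so $K$ is nonsingular. Its order is at most $5m$ and $\|K\|\le X^4D$. Hence it has length $6\ell+\log_2D\le27H/m$. Compute a splitting of $K$ by a recursive call.

\smallskip
{\em Step 3.} For any power of two $r$, let $(Z_r,s_r)$ and $(Z'_r,s'_r)$ be the pairs \eqref{cover} for $B_{11}$ and $K$. For an integer vector $w$, the first pair gives integer vectors $a,b,w'$ with
$$
s_rw=\binom{Z_ra}{0}+B\binom b0+\binom0{w'} .
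$$
The second pair gives $s'_r\binom0{w'}\in\langle Z'_r\rangle+\langle K\rangle$, where the zero part now has the order of $K_{11}$. Multiplying this by $\Pi$ and using \eqref{inter}, we obtain
$$
s_rs'_r\,w\in\Big\langle\binom{Z_r}0\Big\rangle+\langle\Pi Z'_r\rangle+\langle B\rangle .
$$
Here $\log_2(s_rs'_r)=O(H/r)$, there are fewer than $2r$ columns besides those of $B$, and their entries have $O(H/m)=O(\ell)$ bits. The order of $B$ is at least $n/c$. So after multiplying the index $r$ by a constant power of two, we have a cover of $B$. Lemma 6 turns it into a splitting.

\subsection{The Estimate of the Complexity}

\begin{proof}[of Theorem 3]
The algorithm was justified as it was described, and only its cost remains. Since $n/m\le c$, each product in Steps 1--3 either has $O(\ell)$-bit entries and dimensions $O(n)$, or multiplies such a matrix by an $r$-block. The binary expansions have $O(nH)$ bits in all. Theorem 2 and Lemma 6 are used $O(1)$ times. So the work outside the recursive calls is $\tO(T)$.

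There are at most $c$ recursive calls. Each has order $n'\le5m\le10n/c$ and length $\ell'\le27c\ell$. Therefore
$$
\sum(n')^\beta\ell'\le c\,(10n/c)^\beta\cdot27c\ell=27\cdot10^\beta c^{2-\beta}\,T\le T/2 .
$$
The total of the quantities $(n')^\beta\ell'$ is thus at least halved at each level. In particular $n'\ell'\le T$ in every call, so all logarithmic factors are bounded by a fixed power of $\log T$. Summing the geometric series gives $\tO(T)$.
\qed\end{proof}

\section{Computation of Minors}

The entries of $A^*$ are, up to sign, the minors of order $n-1$. The compact form serves for the other orders too. We denote by $\delta_s(A)$ the corner minor of order $s$.

\begin{theorem}
Let $A$ be nonsingular, and let the compact form constructed in Theorem 1 be given. For $1\le k<n$, any minor of $A$ of order $n-k$ can be computed in $\tO(k^{\beta-1}n\ell)$ bit operations.
\end{theorem}

\begin{theorem}
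If $\delta_1(A),\dots,\delta_n(A)$ are nonzero, then all of them can be computed in $\tO(n^\beta\ell)$ bit operations.
\end{theorem}

Both rest on one lemma.

\begin{lemma}
Let $M$ be a $k\times k$ submatrix of $A^{-1}$, with its rows and columns in any order. From the compact form one can construct, in $\tO(k^{\beta-1}H)$ operations, an integer matrix $K$ of order $O(k\log2n)$ and length $O(H/k)$ in which $M$ is the Schur complement of a nonsingular leading block.
\end{lemma}

\begin{proof}
Restrict $F$ and $C$ to the chosen rows and columns, so that $M\equiv F$ and $\|M-C\|<1/4$. Multiply out every layer of width $\rho>k$, at the cost $\tO(k^{\beta-1}\rho\cdot H/\rho)$, and regard each of its $k$ columns as a term of rank one. Put $D=2^{\lceil H/k\rceil}$. Every layer is now a sum of terms $xy^T/q$. If $t$ denotes the least positive integer with $\|x\|,\|y\|,q<D^t$, then the numbers $t$ of one layer add up to $O(k)$.

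Apply Lemma 7 to the terms of $F-C$, with $y$ reduced modulo $q$. We obtain
$$
E=\Omega K_{12}=(\Omega K_{11})K_{11}^{-1}K_{12}\equiv M-C .
$$
So $N=M-C-E$ is integral, and $N=\rnd{-E}$. The matrices $N$ and $\Omega K_{11}$ are found by rounding from an approximation of $\Omega$ to $O(H/k)$ bits.

Next take a term $xy^T/q$ of $C$. Since $q$ is a power of two, we have digit expansions $y=\sum_{a<t}y_aD^a$ and $xD^t/q=\sum_{a<2t}x_aD^a$. Define rows $z_a$ by $z_0=0$ and
$$
Dz_{a+1}=z_a+y_a^T\quad(0\le a<t),\qquad z_{a+1}=Dz_a\quad(t\le a<3t-1).
$$
Then $z_t=y^T/D^t$ and $xy^T/q=\sum_{a<2t}x_az_{t+a}$. So the term equals $PL^{-1}P'$, where $L$ is the bidiagonal matrix of these equations. The three matrices are integral, with entries bounded by $D$.

Altogether $M=N+E+C=N+\sum_iP_iL_i^{-1}P'_i$. The orders of the $L_i$ add up to $O(k\log2n)$, and all entries have $O(H/k)$ bits.Let $K$ have the leading block $\di(L_i)$, the blocks $P'_i$ to its right, the blocks $-P_i$ below it, and $N$ in the remaining corner.
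\qed\end{proof}

\begin{proof}[of Theorem 4]
Let the minor omit the rows $\cI$ and the columns $\cJ$. By Jacobi's identity it equals $\det A\cdot\det M$ up to a known sign, where $M=(A^{-1})_{\cJ\cI}$. In Lemma 8, $\det M$ is the quotient of $\det K$ by the determinant of the leading block. Theorem 1 computes both in $\tO(k^\beta H/k)$ operations.
\qed\end{proof}

\begin{proof}[of Theorem 5]
We solve a slightly more general task: given $p\ge1$ with $\delta_p(A),\dots,\delta_n(A)$ nonzero, compute these minors. Let $\lambda=\log_2T$ for the initial matrix. Fix $c=\lceil c_1\lambda^{\beta/(\beta-2)}\rceil$ for the whole computation, where $c_1$ is a large constant. If $n\le c$ or $p=n$, apply Theorem 1 to each minor.

Otherwise put $m=\lceil n/c\rceil$. For each $s=n,n-m,\dots$ with $s>p$, compute the compact form of the leading block $A_s$. Let $k=\min(m,s-p)$, and let $M$ be the trailing block of order $k$ of $A_s^{-1}$, with its indices reversed. Let $K$ be given by Lemma 8, with leading block of order $t$. Jacobi's identity gives
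$$
\delta_{s-j}(A)=\delta_s(A)\,\delta_{t+j}(K)/\delta_t(K),\qquad0\le j\le k .
$$
So $(K,t)$ is a task of the same kind, and we solve it recursively.

The work outside the recursion is $\tO(cT)$. There are at most $c$ calls, and for them
$$
\sum(n')^\beta\ell'=O(c\,\lambda^\beta m^{\beta-1}H)=O(\lambda^\beta c^{2-\beta}T),
$$
which is at most $T/2$ when $c_1$ is large. As in Section 2.6, the total cost is $\tO(T)$.
\qed\end{proof}

\section{Solving Linear Systems in the Field of Fractions}

The basis of rational solutions in \cite[Section 3.1]{Mal} is built from the matrices in the next statement.

\begin{corollary}
Consider an integer system $(A_0,A_1)x=b$ of $n$ equations in $m$ unknowns. Let $A_0$ be nonsingular of length $\ell$, and let $\|A_1\|,\|b\|\le2^\ell$. Then $A_0^{-1}A_1$ and $A_0^{-1}b$, which describe all rational solutions, can be computed in
$$
\tO\big((n^\beta+(m-n+1)n^2)\,\ell\big)
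$$
bit operations.
\end{corollary}

\begin{proof}
Apply Theorem 1 to $A_0$ and the $m-n+1$ columns of $(A_1,b)$.
\qed\end{proof}

The whole inverse can be written down faster when its entries are short.

\begin{corollary}
Let $A$ be nonsingular. Suppose that an integer $h$, $\ell\le h\le n\ell$, is given such that $\|A^{-1}\|$ and the least common denominator of $A^{-1}$ are at most $2^h$. Then $A^{-1}$ can be computed in
$$
\tO\big(n^\beta\ell\,(h/\ell)^{3-\beta}\big)
$$
bit operations.
\end{corollary}

\begin{proof}
Put $r=\lceil H/h\rceil$, so that the stated bound is $\tO(n^2r^{\beta-2}h)$. The least common denominator is the least common multiple of the $\theta_k$, so it is known. We approximate $F$ and $C/2^{h+2}$ modulo 1 within $2^{-h-5}$. The first approximation determines $\{A^{-1}\}$ exactly. The second determines $A^{-1}$ within $1/4$, because $\|A^{-1}\|\le2^h$.

For a layer of width $\rho\le r$, use \eqref{window} with $Z=V^T$. This is one product with dimensions $n,O(r),n$ and $O(h)$-bit entries. A layer of width $\rho>r$ is multiplied out in $\tO(n^2\rho^{\beta-2}H/\rho)$ operations, which is within the bound since $\beta\le3$. Dividing it by its denominator takes $\tO(n^2h)$ operations.
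\qed\end{proof}

\end{document}
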